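\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\A}{\ten{A}}\newcommand{\B}{\ten{B}}\newcommand{\E}{\ten{E}}
\newcommand{\G}{\ten{G}}\newcommand{\HH}{\ten{H}}\newcommand{\LL}{\ten{L}}
\newcommand{\Sb}{\ten{S}}\newcommand{\U}{\ten{U}}\newcommand{\V}{\ten{V}}
\newcommand{\W}{\ten{W}}\newcommand{\X}{\ten{X}}\newcommand{\Z}{\ten{Z}}
\newcommand{\PT}{\ten{P}_{T}}\newcommand{\PTo}{\ten{P}_{T^\perp}}
\newcommand{\PO}{\ten{P}_{\Omega}}\newcommand{\PC}{\ten{P}_{C}}
\newcommand{\ew}{\mathfrak{e}_\omega}
\newcommand{\R}{\mathbb{R}}\newcommand{\Ex}{\mathbb{E}}\newcommand{\Pb}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
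\newcommand{\nt}{\tilde n}
\newcommand{\rankt}{\operatorname{rank}_{\rm t}}
\newcommand{\ranka}{\operatorname{rank}_{\rm a}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Tensor Robust Principal Component Analysis with Dependent Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Tensor Robust Principal Component Analysis (TRPCA) when the positions of the errors are statistically dependent. The exact recovery theorem of Lu, Feng, Chen, Liu, Lin and Yan assumes a uniformly random support, which excludes corrupted tubes, patches, bursts and moving objects. We show that their convex program needs no independence. It suffices that the support obey the upper half of Hoeffding's inequality for nonnegative weights, with the variance inflated by a factor $b$. Any fixed corruption rate below $1/2$ is then corrected, for adversarial error values, up to rank of order $n/(b(\mu_0\log(nn_3)+\mu_1))$ for $n\times n\times n_3$ tensors with incoherence parameters $\mu_0,\mu_1$. Dependence across $s\times s$ image patches costs a factor $s$ and not $s^2$. We prove that these rank bounds are optimal up to constants among all estimators, and that the regularization parameter must shrink with the dependence. The guarantee of Lu et al.\ is a special case. The main tool is a comparison theorem that bounds a positive process by a Gaussian width using upper tails only.
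\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) describes a data set by a few directions, and a single gross error can change those directions completely. Robust PCA (RPCA) \cite{rpca} repairs this defect by splitting the data matrix into a low-rank part and a sparse part through convex optimization.

Color images and videos have three modes, so it is natural to perform the splitting on tensors. Suppose that we observe $\X=\LL_0+\E_0\in\R^{n_1\times n_2\times n_3}$, where $\LL_0$ has low rank and $\E_0$ vanishes outside an unknown set $\Omega$. Building on the t-product \cite{km}, Lu et al.\ \cite{lu} derived a tensor nuclear norm $\norm{\cdot}_*$ and studied the TRPCA program
\begin{equation}\label{trpca}
\min_{\LL,\E}\ \norm{\LL}_*+\lambda\norm{\E}_1,\quad\text{s.t.}\quad \X=\LL+\E .
\end{equation}
Write $n_{(1)}=\max(n_1,n_2)$, $n_{(2)}=\min(n_1,n_2)$ and $N=n_{(1)}n_3$. Their main result \cite[Theorem 4.1]{lu} says that (\ref{trpca}) with $\lambda=1/\sqrt N$ is exact with high probability if $\LL_0$ is $\mu$-incoherent,
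\begin{equation}\label{lurank}
\rankt(\LL_0)\le \frac{\rho_r\,n_{(2)}n_3}{\mu\log^2N},
\end{equation}
the signs of the errors are fixed in advance, and $\Omega$ is a \emph{uniformly random} set containing a small constant fraction of the entries.

The last assumption is the hardest to justify, and neither application in \cite{lu} satisfies it. In image recovery, the three channels of a pixel are corrupted together. In background modeling, the errors are objects that cover many pixels for many frames.

Existing guarantees leave this case open. One line of work allows dense errors or missing entries \cite{ganesh,cjsc,jiang}, or other transforms \cite{song,luzhou}, but keeps a uniform or Bernoulli support for the random errors. A second line allows deterministic supports but tolerates far fewer errors. For matrices it allows a fraction of order $1/(\mu_0r)$ in each row and column at rank $r$ and incoherence $\mu_0$ \cite{hkz,cjsc}, improving on \cite{cspw}. For tensors, the explicit condition in \cite{shen} allows $O(\sqrt{n_{(2)}/(\mu_0r)})$ errors in each horizontal or lateral slice. A third line changes the penalty to fit one known pattern. The model in \cite{zhang14} targets whole tubes and comes without an exact recovery theorem, and the model in \cite{zhoufeng} targets whole lateral slices.

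This raises a question: how much randomness does (\ref{trpca}) need in order to correct a constant fraction of errors at nearly linear rank, and what does dependence cost? We answer it up to constant factors. Our contributions are as follows.
\begin{enumerate}[1.]
\item We introduce \emph{diffuse} supports, defined by a one-sided exponential moment bound. They include spread sets, sets with a dependency graph, Markov bursts, and unions of random objects of any shape. We prove a comparison theorem for them (Theorem \ref{thm:comp}).
\item We prove that (\ref{trpca}) is exact for every diffuse support of rate below $1/2$, under an explicit bound on the rank (Theorem \ref{thm:main}). In particular, the uniform model in \cite{lu} can be replaced by the sole condition $\Pb(A\subseteq\Omega)\le\rho_s^{|A|}$ for all sets $A$, with the same $\lambda$ (Corollary \ref{cor:lu}). To our knowledge, the results for dependent supports are new for matrices too.
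\item We prove matching limits. Our choice of $\lambda$ cannot be increased beyond a constant factor for any $\LL_0$ (Theorem \ref{thm:lambda}), and no estimator can improve the order of our rank bound (Theorem \ref{thm:lower}).
\end{enumerate}

Section \ref{sec:not} fixes the notation. Section \ref{sec:diffuse} develops the support model. Section \ref{sec:main} states the recovery guarantee and the lower bounds. Section \ref{sec:app} applies them to images and videos, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Notations and Preliminaries}\label{sec:not}

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$, $D=[n_1]\times[n_2]\times[n_3]$ and $d=|D|$. We assume $N\ge2$ and note that $d\le N^2$. For a position $\omega\in D$, the tensor $\ew$ equals $1$ at $\omega$ and $0$ elsewhere. For $C\subseteq D$, the projection $\PC$ sets the entries outside $C$ to zero. The inner product and the norms $\norm{\cdot}_1$, $\norm{\cdot}_F$, $\norm{\cdot}_\infty$ are entrywise. For a matrix, $\norm{\cdot}$ and $\norm{\cdot}_*$ are the spectral and nuclear norms. We write $\circ$ for the outer product, $y_+=\max(y,0)$, $y_-=(-y)_+$ and $a(\Omega)=\sum_{\omega\in\Omega}a_\omega$. Logarithms are natural.

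\subsection{T-product and Tensor Nuclear Norm}

We recall the following from \cite{km,lu}. Apply the unnormalized Discrete Fourier Transform (DFT) to every tube $\A(i,j,:)$. The resulting frontal slices $\bar A^{(1)},\dots,\bar A^{(n_3)}$ are the \emph{Fourier slices} of $\A$. The t-product $\A*\B$ has Fourier slices $\bar A^{(l)}\bar B^{(l)}$, and $\A^*$ has Fourier slices $(\bar A^{(l)})^*$. We have $\ip{\A}{\B}=\frac1{n_3}\sum_l\ip{\bar A^{(l)}}{\bar B^{(l)}}$. The tensor spectral and nuclear norms
\[
\norm{\A}=\max_l\norm{\bar A^{(l)}},\qquad \norm{\A}_*=\frac1{n_3}\sum_l\norm{\bar A^{(l)}}_*
\]
are dual to each other, and $\norm{\A}\le\sqrt{n_3}\norm{\A}_F$. The tubal rank $\rankt(\A)$ and the average rank $\ranka(\A)$ are the maximum and the mean of the ranks of the Fourier slices.

\begin{defn}\textbf{(Reduced t-SVD)}
A factorization $\LL_0=\U*\Sb*\V^*$ into real tensors is a reduced t-SVD if, for each $l$, the matrix $\bar S^{(l)}$ is diagonal and nonnegative, the first $r_l$ columns of $\bar U^{(l)}$ and of $\bar V^{(l)}$ are orthonormal, and their other columns are zero. Its rank is $r=\frac1{n_3}\sum_lr_l$.
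\end{defn}

The skinny t-SVD of \cite{lu} is a reduced t-SVD with $r=\rankt(\LL_0)$. Setting to zero the columns that belong to zero singular values gives the \emph{minimal} one, with $r=\ranka(\LL_0)$. Either may be used below.

\section{Diffuse Supports}\label{sec:diffuse}

Recovery is threatened only when $\Omega$ covers too much of something. We therefore constrain only upper tails.

\begin{defn}\textbf{(Diffuse set)}
Let $\rho\in[0,1)$ and $b>0$. A random subset $\Omega$ of a finite set $C$ is $(\rho,b)$-diffuse if
\begin{equation}\label{diffuse}
\Ex\, e^{a(\Omega)}\le\exp\Big(\rho\norm{a}_1+\frac b8\norm{a}_2^2\Big)\qquad\text{for all }a\in[0,\infty)^C .
\end{equation}
\end{defn}

Here $\rho$ bounds the corruption rate and $b$ measures the dependence. Independent positions give $b=1$. Dependence along the first two modes turns out to be cheaper than $b$ alone suggests, so we track it separately.

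\begin{defn}\textbf{(Diffuse support)}
A random set $\Omega\subseteq D$ is $(\rho,b;p,q)$-diffuse if there are fixed partitions $[n_1]=I_1\cup\dots\cup I_p$ and $[n_2]=J_1\cup\dots\cup J_q$ into nonempty sets such that $\Omega\cap C$ is $(\rho,b)$-diffuse for each cell $C=I_\alpha\times J_\beta\times[n_3]$.
\end{defn}

Nothing is assumed about the joint law of different cells. For $p=q=1$ the two definitions agree.

\begin{thm}\textbf{(Examples)}\label{thm:ex}
\begin{enumerate}[(a)]
\item Suppose that $\Omega$ is $\rho$-spread, i.e., $\Pb(A\subseteq\Omega)\le\rho^{|A|}$ for every set $A$. Then $\Omega$ is $(\rho,1)$-diffuse. If $\rho\le e^{-8/b}/4$, it is also $(1/4,b)$-diffuse.
\item If the positions split into $\chi$ classes, and $\Omega$ is $(\rho,b)$-diffuse on each class, then $\Omega$ is $(\rho,\chi b)$-diffuse.
\item Suppose that the tubes are independent and $\Pb(\omega\in\Omega)\le\rho$ for all $\omega$. Suppose that, in each tube, the $k$-th indicator is a function of the $k$-th state of a stationary Markov chain whose transition operator has $L^2$ norm at most $\theta<1$ on mean-zero functions. Then $\Omega$ is $(\rho,\frac{1+\theta}{1-\theta})$-diffuse.
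\item Let $\Omega=\bigcup_mA_m$ be a finite union of independent random sets with $|A_m|\le\kappa$ and $\sum_m\Pb(\omega\in A_m)\le\rho$ for all $\omega$. Then $\Omega$ is $(\rho,8\kappa)$-diffuse.
\end{enumerate}
\end{thm}

These facts follow from standard arguments. Part (b) is Janson's coloring argument \cite{janson}, and (c) restates the inequality of \cite{fjs}. By (a) and (b), marginals at most $\rho$ and a dependency graph of maximum degree $\Delta$ give $b=\Delta+1$. Independent tubes with arbitrary dependence inside each tube give $b=n_3$.

Spread sets \cite{fknp} include the uniform and Bernoulli models, but they do not reduce to them. For instance, choosing one random position from each of many disjoint triples gives a $\frac13$-spread set. It cannot be coupled inside a Bernoulli set of any fixed rate below $1$, because the latter misses some triple with high probability. If this set is replaced by the empty set with probability $1/2$, it stays spread, and its size no longer concentrates.

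The golfing scheme used in \cite{rpca,lu} writes $\Omega^c$ as a union of independent Bernoulli sets, so it is unavailable here. We use the following theorem instead. For a bounded set $K\subset\R^C$, let $w(K)=\Ex\sup_{x\in K}\ip{g}{x}$, where $g$ is a standard Gaussian vector, and let $R(K)=\sup_{x\in K}\norm{x}_2$.

\begin{thm}\textbf{(One-sided comparison)}\label{thm:comp}
Let $\Omega\subseteq C$ be $(\rho,b)$-diffuse and let $K\subset\R^C$ be nonempty and bounded. Let $0<\epsilon\le1-\rho$ and $z>0$. With probability at least $1-e^{-z}$, every $x\in K$ satisfies
\begin{equation}\label{comp}
\sum_{\omega\in\Omega}|x_\omega|\le(\rho+\epsilon)\norm{x}_1+\sqrt{\frac b\epsilon}\,\Big(3w(K)+R(K)\sqrt z\Big).
\end{equation}
\end{thm}

If the centered indicator of $\Omega$ were sub-Gaussian in all directions, a bound of this kind would follow from Talagrand's comparison theorem \cite{tal}. That route uses differences of points of $K$, which have both signs, whereas (\ref{diffuse}) controls only nonnegative weights. For spread sets, the selector process theorem of Park and Pham \cite{pp} gives a comparison with the Bernoulli model, but it loses a large universal factor. In (\ref{comp}) the coefficient of $\norm{x}_1$ is arbitrarily close to $\rho$, and this is what lets us reach every rate below $1/2$.

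Our proof observes a violating point through Gaussian noise. It uses the area identity of Zadik \cite{zadik}, found in a related form by Pathak and Zhivotovskiy \cite{pz}. See \cite{liu,info} for information-theoretic treatments of the two-sided theory. The step that handles one-sided tails is to stop the posterior mean of each indicator when it reaches $\rho+\epsilon$, in the spirit of Gundy's martingale decomposition \cite{gundy}.

\section{Exact Recovery Guarantee of TRPCA}\label{sec:main}

\subsection{Tensor Incoherence Conditions}

Fix a reduced t-SVD of $\LL_0\neq0$ with rank $r$. Let $u_{il}$ be the squared norm of row $i$ of $\bar U^{(l)}$, and let $v_{jl}$ be the squared norm of row $j$ of $\bar V^{(l)}$. Both lie in $[0,1]$.

\begin{defn}\textbf{(Tensor incoherence conditions)}
The factorization is $(\mu_0,\mu_1)$-incoherent if
\begin{equation}\label{inc}
\max_i\frac1{n_3}\sum_lu_{il}\le\frac{\mu_0r}{n_1},\qquad
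\max_j\frac1{n_3}\sum_lv_{jl}\le\frac{\mu_0r}{n_2},\qquad
\norm{\U*\V^*}_\infty^2\le\frac{\mu_1r}{d}.
\end{equation}
\end{defn}

Summing over $i$ shows that $\mu_0\ge1$. For the skinny t-SVD, the three conditions of \cite{lu} with parameter $\mu$ are exactly (\ref{inc}) with $\mu_0=\mu_1=\mu/n_3$. Only when both $p\ge2$ and $q\ge2$ do we also need
\begin{equation}\label{inc2}
\max_{i,j}\frac1{n_3}\sum_lu_{il}v_{jl}\le\frac{(\mu_0r)^2}{n_1n_2}.
\end{equation}
This follows from (\ref{inc}) for matrices, and also whenever one of the first two bounds in (\ref{inc}) holds in each Fourier slice separately. It always holds after $\mu_0$ is replaced by $\sqrt{n_3}\,\mu_0$.

\subsection{Main Results}

Define the effective dimension
\[
\nt=\min(n_1/p,\ n_2/q).
\]

\begin{thm}\label{thm:main}
Let $\Omega$ be $(\rho,b;p,q)$-diffuse, with $\gamma:=1-2\rho>0$ and $\max(n_1/p,n_2/q)\ge\log N$. Let $\LL_0$ be a fixed tensor with a reduced t-SVD of rank $r$ that obeys (\ref{inc}), and also (\ref{inc2}) if $\min(p,q)\ge2$. Suppose that
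\begin{equation}\label{rank}
r\le\frac{c_0\,\gamma^3\,\nt}{\max(b,1)\,(\mu_0\log N+\mu_1)},\qquad c_0=5\cdot10^{-7},
\end{equation}
and set
\begin{equation}\label{lambda}
\lambda=\frac1{300}\sqrt{\frac{\gamma\,\nt}{b\,d}}=\frac1{300}\sqrt{\frac{\gamma}{b\,n_3\max(n_1q,\,n_2p)}} .
\end{equation}
Then, with probability at least $1-N^{-14}$, the following holds simultaneously for all $\E_0$ that vanish outside $\Omega$: the pair $(\LL_0,\E_0)$ is the unique minimizer of (\ref{trpca}) with $\X=\LL_0+\E_0$.
\end{thm}

The signs and magnitudes of the errors may be chosen after seeing $\LL_0$ and $\Omega$. The program uses only the numbers $\rho,b,p,q$. It does not need the law of $\Omega$ or the partitions. We have not tried to optimize the constants. For small spread supports, the parameter of \cite{lu} works unchanged.

\begin{cor}\label{cor:lu}
There are universal constants $\rho_r,\rho_s>0$ with the following property. Let $\LL_0\ne0$ obey the incoherence conditions of \cite{lu} with parameter $\mu$, and suppose that
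\[
\rankt(\LL_0)\le\frac{\rho_r\,n_{(2)}n_3}{\mu\log N},\qquad
\Pb(A\subseteq\Omega)\le\rho_s^{|A|}\quad\text{for all }A\subseteq D .
\]
Then the conclusion of Theorem \ref{thm:main} holds with $\lambda=1/\sqrt{n_{(1)}n_3}$.
\end{cor}

A uniformly random set of size at most $\rho_sd$ is $\rho_s$-spread. Corollary \ref{cor:lu} therefore contains \cite[Theorem 4.1]{lu} and, for $n_3=1$, \cite[Theorem 1.1]{rpca}. As a by-product it has one logarithm fewer than (\ref{lurank}). For matrix completion with independent sampling, the single logarithm was recently obtained in \cite{hariri,yan}.

\subsection{Optimality of the Guarantee}

Let $p,q,b$ be positive integers that divide $n_1,n_2,n_3$, respectively. Cut $[n_1]$ into consecutive blocks of length $p$, and $[n_2]$ into consecutive blocks of length $q$. Cut $[n_3]$ into the residue classes modulo $n_3/b$, each of size $b$. A \emph{box} is a product of one part from each mode. In the \emph{box model}, each box is put into $\Omega$ independently with probability $\rho$. The case $p=q=1$, $b=n_3$ is the corruption of whole tubes.

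The box model is $(\rho,b;p,q)$-diffuse. To see this, take the residue classes modulo $p$ and $q$ as the partitions. Each cell then splits into $b$ classes of independent positions, and Theorem \ref{thm:ex}(a),(b) apply.

\begin{thm}\label{thm:lambda}
Let $\LL_0$ be any tensor, let $\Omega$ be any nonempty union of boxes, and let $\lambda>0$. If $(\LL_0,\E_0)$ minimizes (\ref{trpca}) for every $\E_0$ that vanishes outside $\Omega$, then
\[
\sqrt{\frac{\ranka(\LL_0)}{d}}\le\lambda\le\sqrt{\frac{\nt}{b\,|\Omega|}} .
\]
\end{thm}

For $|\Omega|=\rho d$, the upper bound matches (\ref{lambda}) up to a factor that depends only on $\rho$. The two bounds together force $\ranka(\LL_0)\le\nt/(\rho b)$, however incoherent $\LL_0$ is. They also show that $\lambda=1/\sqrt N$ cannot correct all errors on more than a fraction $1/n_3$ of the tubes. The next theorem applies to every estimator, efficient or not.

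\begin{thm}\label{thm:lower}
There is a universal constant $c_1$ with the following property. Consider the box model with $0<\rho<1/2$, and put $M=\max(n_1/p,n_2/q)\,n_3/b$. Let $t$ be an even integer and $r_0$ an integer such that
\[
2\le t\le\min\Big(\nt,\ \frac{\log M}{2\log(1/\rho)}\Big),\qquad 1\le r_0\le n_{(2)}/2 .
\]
There is a finite family of tensors of average rank $r=r_0+1/b$ whose minimal t-SVDs obey (\ref{inc}) and (\ref{inc2}) with
\[
\mu_0=\mu_1=c_1\Big(1+\frac{\nt}{b\,t\,r}\Big),
\]
and for which the following holds. For every estimator, some member $\LL_0$ is recovered from $\X=\LL_0-\PO\LL_0$ with probability at most $e^{-\sqrt M/2}$.
\end{thm}

Fix $\rho$, and suppose that $\nt\ge\log N$ and $M\ge N^{c}$ for a fixed $c>0$. For large $N$ we may then take $t$ of order $\log N$. So for any level $\mu_0=\mu_1\ge2c_1$, recovery becomes impossible at every rank $r$ of the above form that exceeds a constant multiple of $\nt/(b\mu_0\log N)$. Hence (\ref{rank}) has the optimal order jointly in the dimensions, the incoherence level and the three dependence parameters, including the logarithm.

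The condition $\rho<1/2$ is also necessary. Let $\Omega$ be Bernoulli with rate $1/2$, and let $\X$ equal $\LL'$ on $\Omega$ and $\LL$ elsewhere. The law of $\X$ does not change when $\LL$ and $\LL'$ are exchanged.

\section{Applications}\label{sec:app}

We now state what Theorem \ref{thm:main} gives in the two settings that were tested numerically in \cite{lu}. In both, each pixel is corrupted with probability at most a fixed $\rho<1/2$.

\subsection{Application to Image Recovery}

A color image is an $n_1\times n_2\times3$ tensor. If pixels are corrupted independently, in all channels at once, then $\Omega$ is $(\rho,3)$-diffuse. Only a constant factor is lost compared with independent entries.

Suppose more generally that any collection of pixels at pairwise $\ell_\infty$ distance at least $s$ is corrupted independently, where $s\le n_{(2)}/\log N$. This holds for overlapping $s\times s$ occlusions whose corners form a Bernoulli set. Taking residue classes modulo $s$ shows that $\Omega$ is $(\rho,3;s,s)$-diffuse, and (\ref{inc2}) costs only a factor $\sqrt3$. Recovery is therefore exact up to rank of order $n_{(2)}/(s(\mu_0\log N+\mu_1))$. An occlusion has $3s^2$ entries, but the rank decreases only by the factor $s$.

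\subsection{Application to Background Modeling}

In \cite{lu}, a video with $f$ frames of size $h\times w$ is stored as an $hw\times3\times f$ tensor. Here $n_{(2)}=3$, so (\ref{lurank}) admits no nonzero tensor once $N$ is large. Suppose that the foreground indicators are independent at any space-time points that are pairwise at least $s\le\min(h,w)$ pixels or $\tau$ frames apart. Classify the pixels by their coordinates modulo $s$. Within a class, color the positions by channel and by frame number modulo $\tau$. This shows that $\Omega$ is $(\rho,3\tau;s^2,1)$-diffuse.

If $hw/s^2\ge\max(3,\log N)$, then $\nt=3$, and the object size $s$ appears in neither (\ref{rank}) nor (\ref{lambda}). A background with $k$ nonzero Fourier slices has average rank at most $3k/f$. It is recovered exactly once $f\ge3c_0^{-1}\gamma^{-3}k\tau(\mu_0\log N+\mu_1)$.

\section{Conclusions and Future Work}\label{sec:con}

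We showed that exact recovery by TRPCA requires only a one-sided tail bound on the support of the errors. We also determined, up to constants, how dependence along each mode reduces the recoverable rank and the admissible $\lambda$.

Several questions remain. We do not claim that the power $\gamma^3$ is optimal as $\rho\to1/2$. Our $\lambda$ requires upper bounds on the dependence, and a choice based on the data would be useful. Finally, Theorem \ref{thm:lower} exploits the averaging over frequencies in (\ref{inc}). If every Fourier slice is incoherent, a different algorithm might avoid the factor $b$ for dependence inside tubes.

\begin{center}\LARGE\textbf{Appendix}\end{center}

Appendix \ref{app:pre} lists the known facts that we use. Appendix \ref{app:diffuse} proves the two theorems on diffuse sets. Appendix \ref{app:main} proves the recovery guarantee, and Appendix \ref{app:lower} proves the lower bounds. Three auxiliary lemmas are proved in Appendix \ref{app:lem}.

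\appendices

\section{Preliminaries}\label{app:pre}

For the chosen reduced t-SVD, define
\[
\PT\HH=\U*\U^**\HH+\HH*\V*\V^*-\U*\U^**\HH*\V*\V^*,\qquad \PTo\HH=\HH-\PT\HH .
\]
These are complementary orthogonal projections. We use the following standard results. Facts (F1)--(F3) can be found in \cite{ver,blm}.

\begin{enumerate}[(F1)]
\item (Sudakov--Fernique.) If $\varphi:\R^C\to\R^C$ is $1$-Lipschitz, then $w(\varphi(K))\le w(K)$.
\item A $k\times k'$ standard Gaussian matrix has expected spectral norm at most $\sqrt k+\sqrt{k'}$. If $f_1,\dots,f_k$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\Ex\max_if_i\le\max_i\Ex f_i+L\sqrt{2\log k}$.
\item (Gibbs inequality.) For laws $\pi,P$ on a finite set and any function $f$, we have $\Ex_\pi f\le\KL(\pi\|P)+\log\Ex_Pe^f$.
\item (I-MMSE \cite{gsv}.) Let $x$ be a random vector with finitely many values, and let $g$ be an independent standard Gaussian vector. Put $\mmse(s)=\Ex\norm{x-\Ex[x\mid\sqrt s\,x+g]}_2^2$. The mutual information between $x$ and $\sqrt s\,x+g$ equals $\frac12\int_0^s\mmse(y)\,dy$.
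\item (Van der Corput \cite[Theorem 2.2]{gk}.) If $f$ is a real quadratic polynomial with $f''=\Lambda>0$, then the sum of $e^{2\pi\mathrm{i}f(l)}$ over at most $n$ consecutive integers is $O(n\Lambda^{1/2}+\Lambda^{-1/2})$, with a universal constant.
\end{enumerate}

\section{Proofs of Theorem \ref{thm:ex} and Theorem \ref{thm:comp}}\label{app:diffuse}

\subsection{Proof of Theorem \ref{thm:ex}}

\begin{proof}
Fix $a\ge0$.

(a) Expand $e^{a(\Omega)}=\prod_\omega(1+(e^{a_\omega}-1)1_{\omega\in\Omega})$. All coefficients are nonnegative, so
\[
\Ex e^{a(\Omega)}\le\prod_\omega\big(1+\rho(e^{a_\omega}-1)\big).
\]
Hoeffding's lemma gives $1+\rho(e^y-1)\le e^{\rho y+y^2/8}$, which proves the first claim. Now let $\rho\le e^{-8/b}/4$. For $0\le y\le8/b$ we have $\rho(e^y-1)\le\rho ye^y\le y/4$. For $y>8/b$ we have $1+\rho(e^y-1)\le e^y\le e^{by^2/8}$. In both cases the factor is at most $e^{y/4+by^2/8}$.

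(b) Let $a_1,\dots,a_\chi$ be the restrictions of $a$ to the classes. By H\"older's inequality,
\[
\Ex e^{a(\Omega)}\le\prod_k\big(\Ex e^{\chi a_k(\Omega)}\big)^{1/\chi}\le\exp\big(\rho\norm a_1+\chi b\norm a_2^2/8\big).
\]

(c) Let $(Z_k)$ be such a chain, and let $f_k$ take values in $[0,a_k]$. Theorem 1 of \cite{fjs} states that
\[
\Ex\exp\sum_k\big(f_k(Z_k)-\Ex f_k(Z_k)\big)\le\exp\Big(\frac{1+\theta}{1-\theta}\sum_k\frac{a_k^2}8\Big).
\]
Apply it to the weighted indicators in each tube, and multiply over the tubes.

(d) Let $a'$ keep the entries of $a$ that are at most $1/\kappa$, and put $a''=a-a'$. Then $a''(\Omega)\le\norm{a''}_1\le\kappa\norm{a''}_2^2$. Also $a'(\Omega)\le\sum_ma'(A_m)$, where $a'(A_m)\le1$ and $a'(A_m)^2\le\kappa\sum_{\omega\in A_m}(a'_\omega)^2$. Since $e^y\le1+y+y^2$ on $[0,1]$, independence gives $\Ex e^{a'(\Omega)}\le\exp(\rho\norm{a'}_1+\rho\kappa\norm{a'}_2^2)$. Hence $\Ex e^{a(\Omega)}\le\exp(\rho\norm a_1+\kappa\norm a_2^2)$.
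\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

\begin{proof}
By (F1), applied to the entrywise absolute value, we may assume $K\subset[0,\infty)^C$. Write $w=w(K)$, $R=R(K)$, $\rho'=\rho+\epsilon$ and $\Theta=\sqrt{b/\epsilon}\,(3w+R\sqrt z)$. The case $R=0$ is trivial, so let $R>0$. Let $\delta\in\{0,1\}^C$ be the indicator of $\Omega$, and let $P$ be its law.

Suppose, for a contradiction, that the set $\mathscr B$ of values of $\delta$ for which (\ref{comp}) fails has $P(\mathscr B)>e^{-z}$. For each $\delta\in\mathscr B$ choose a violating point $x(\delta)\in K$. These points form a finite set $K_0$. From now on, $\delta$ has the law $Q=P(\cdot\mid\mathscr B)$ and $x=x(\delta)$. With $\bm1$ the all-ones vector, we then have
\begin{equation}\label{contra}
\Ex\ip{x}{\delta-\rho'\bm1}>\Theta .
\end{equation}

Let $B_s$ be an independent standard Brownian motion in $\R^C$. Put $Y_s=sx+B_s$, and let $(\mathscr F_s)$ be the filtration generated by $Y$. The conditional law of $\delta$ given $\mathscr F_s$ is
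\[
\pi_s(\delta')\ \propto\ Q(\delta')\exp\Big(\ip{Y_s}{x(\delta')}-\frac s2\norm{x(\delta')}_2^2\Big).
\]
It depends on the path only through $Y_s$, and it is continuous in $s$. Therefore
\[
m_s=\Ex[\delta\mid\mathscr F_s],\qquad h_s=\Ex[x\mid\mathscr F_s]
\]
are bounded continuous martingales with nonnegative entries and deterministic initial values. Moreover, $\Ex\norm{x-h_s}_2^2=\mmse(s)$, and this function is nonincreasing and at most $R^2$.

\textbf{Step 1.} \emph{The estimation error.} We claim that
\begin{equation}\label{area}
\int_0^\infty\mmse(\sigma^2)\,d\sigma\le2w .
\end{equation}
This is due to Zadik \cite[Proposition 2.3]{zadik}, and we recall the argument. For a standard Gaussian vector $g$ independent of $x$, let
\[
\Phi(\sigma)=\max_{y\in K_0}\Big(\ip{g}{y-x}-\frac\sigma2\norm{y-x}_2^2\Big).
\]
The maximizers are the points $y$ that minimize $\norm{(\sigma x+g)-\sigma y}_2$. So a maximizer $\hat x_\sigma$ can be chosen as a function of $\sigma x+g$, and $\mmse(\sigma^2)\le\Ex\norm{\hat x_\sigma-x}_2^2$. The function $\Phi$ is piecewise linear, vanishes for large $\sigma$, and has derivative $-\frac12\norm{\hat x_\sigma-x}_2^2$ almost everywhere. Thus $\int_0^\infty\norm{\hat x_\sigma-x}_2^2\,d\sigma=2\Phi(0)$. Since $\Ex\Phi(0)=w(K_0)\le w$, we obtain (\ref{area}). In particular, $\mmse(s)\to0$ as $s\to\infty$.

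\textbf{Step 2.} \emph{The excess of $m_s$ over $\rho$.} Put
\[
F(s)=z+\frac12\int_0^s\mmse(y)\,dy .
\]
The quantity $\Ex\KL(\pi_s\|Q)$ is the mutual information between $\delta$ and $Y_s$. It equals the mutual information between $x$ and $Y_s$, because $Y_s$ depends on $\delta$ only through $x=x(\delta)$. Also $\KL(\pi_s\|P)=\KL(\pi_s\|Q)+\log(1/P(\mathscr B))$. By (F4), it follows that $\Ex\KL(\pi_s\|P)\le F(s)$.

By (F3) and (\ref{diffuse}), for every realization of $Y_s$ and every $a\ge0$,
\[
\ip{a}{m_s-\rho\bm1}-\frac b8\norm a_2^2\le\KL(\pi_s\|P).
\]
Choose $a=\frac4b(m_s-\rho\bm1)_+$ and take expectations. This gives
\begin{equation}\label{excess}
\Ex\norm{(m_s-\rho\bm1)_+}_2^2\le\frac b2F(s).
\end{equation}

\textbf{Step 3.} \emph{A martingale majorant.} Inequality (\ref{excess}) does not control the downward moves of $m_s$. We remove most of them by stopping. For $\omega\in C$, set
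\[
\tau_\omega=\inf\{s\ge0:\ m_{s,\omega}\ge\rho'\},\qquad \xi_{s,\omega}=(m_{s,\omega}-\rho')\,1_{\tau_\omega\le s}.
\]
If $m_{0,\omega}\ge\rho'$, then $\xi_{s,\omega}=m_{s,\omega}-\rho'$. Otherwise, continuity gives $\xi_{s,\omega}=m_{s,\omega}-m_{s\wedge\tau_\omega,\omega}$. In both cases $\xi_{s,\omega}$ is a martingale with nonnegative mean. Since $m_{s,\omega}<\rho'$ for $s<\tau_\omega$, we also have
\begin{equation}\label{major}
\xi_{s,\omega}\ge m_{s,\omega}-\rho',\qquad (\xi_{s,\omega})_+=(m_{s,\omega}-\rho')_+ .
\end{equation}
We have $-\rho'\le\xi_{s,\omega}\le1-\rho'$, and the nonnegative mean gives $\Ex(\xi_{s,\omega})_-\le\Ex(\xi_{s,\omega})_+$. Therefore
\[
\Ex\xi_{s,\omega}^2\le(1-\rho')\Ex(\xi_{s,\omega})_++\rho'\Ex(\xi_{s,\omega})_-
\le\Ex(m_{s,\omega}-\rho')_+\le\frac{\Ex(m_{s,\omega}-\rho)_+^2}{4\epsilon}.
\]
The last step uses $(y-\epsilon)_+\le y_+^2/(4\epsilon)$. Summing over $\omega$ and using (\ref{excess}), we get
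\begin{equation}\label{xi}
\Ex\norm{\xi_s}_2^2\le\frac b{8\epsilon}F(s).
\end{equation}

\textbf{Step 4.} \emph{Summation over scales.} For $k\ge0$, let $\sigma_k=2^k\sqrt z/R$ and $s_k=\sigma_k^2$. By $h_s\ge0$ and (\ref{major}),
\[
\Ex\ip{h_{s_n}}{\delta-\rho'\bm1}=\Ex\ip{h_{s_n}}{m_{s_n}-\rho'\bm1}\le\Ex\ip{h_{s_n}}{\xi_{s_n}} .
\]
Because $\xi$ is a martingale, the right side equals
\[
\Ex\ip{h_{s_0}}{\xi_{s_0}}+\sum_{k=0}^{n-1}\Ex\ip{h_{s_{k+1}}-h_{s_k}}{\xi_{s_{k+1}}} .
\]
We have $\norm{h_{s_0}}_2\le R$ and $\Ex\norm{h_{s_{k+1}}-h_{s_k}}_2^2\le\mmse(s_k)$, and $h_{s_n}\to x$ in $L^2$. The Cauchy--Schwarz inequality and (\ref{xi}) thus give
\begin{equation}\label{chain}
\Ex\ip{x}{\delta-\rho'\bm1}\le\sqrt{\frac b{8\epsilon}}\Big(R\sqrt{F(s_0)}+\sum_{k\ge0}\sqrt{\mmse(s_k)F(s_{k+1})}\Big).
\end{equation}
Let $\Sigma=\sum_{k\ge0}\sigma_k\mmse(s_k)$. By monotonicity and (\ref{area}),
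\[
\Sigma\le2\sum_{k\ge0}\int_{\sigma_k/2}^{\sigma_k}\mmse(\sigma^2)\,d\sigma\le4w .
\]
Next, $F(s_0)\le z+s_0R^2/2=3z/2$. Since $s_{j+1}-s_j=3\sigma_j^2$, we have $F(s_{k+1})\le\frac32\big(z+\sum_{j\le k}\sigma_j^2\mmse(s_j)\big)$. Using $\sum_{k\ge j}1/\sigma_k=2/\sigma_j$, we obtain
\[
\sum_{k\ge0}\frac{F(s_{k+1})}{\sigma_k}\le3\big(R\sqrt z+\Sigma\big).
\]
By Cauchy--Schwarz again, the series in (\ref{chain}) is at most $\sqrt{3\Sigma(\Sigma+R\sqrt z)}\le\sqrt3\,(4w+R\sqrt z/2)$. So the right side of (\ref{chain}) is at most $\sqrt{b/\epsilon}\,(\sqrt6\,w+0.74R\sqrt z)\le\Theta$. This contradicts (\ref{contra}).
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:lu}}\label{app:main}

We do not construct a dual certificate. As in the Gaussian width approach to convex recovery \cite{crpw}, we control all perturbations $\HH$ at once. Put $\ell=\log N$. For a cell $C=I\times J\times[n_3]$, define
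\[
\nu_{C,\omega}=\norm{\PC\PT\ew}_F,\qquad \zeta_C=\sqrt{n_3}\,\big(\sqrt{|I|}+\sqrt{|J|}+\sqrt\ell\big),
\]
and the seminorm
\[
\phi_C(\HH)=\sqrt\ell\sum_{\omega\in D}\nu_{C,\omega}|\HH_\omega|+\zeta_C\norm{\PC\PTo\HH}_* .
\]
We need three lemmas, whose proofs are in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:sub}
For every $\HH$, we have $\norm{\LL_0+\HH}_*\ge\norm{\LL_0}_*+\ip{\U*\V^*}{\HH}+\norm{\PTo\HH}_*$.
\end{lemma}

\begin{lemma}\label{lem:width}
The set $K_C=\{\PC\HH:\phi_C(\HH)\le1\}\subset\R^C$ satisfies $R(K_C)\le1/\sqrt\ell$ and $w(K_C)\le4$.
\end{lemma}

\begin{lemma}\label{lem:sum}
Under the assumptions of Theorem \ref{thm:main}, every $\HH$ satisfies
\[
\sum_C\phi_C(\HH)\le3\sqrt{\frac{\mu_0r\ell}{\nt}}\,\norm{\HH}_1+3\sqrt{\frac d{\nt}}\,\norm{\PTo\HH}_* .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Theorem \ref{thm:comp} to $\Omega\cap C$ and $K_C$, with $\epsilon=\gamma/9$ and $z=16\ell$. By Lemma \ref{lem:width}, $3w(K_C)+R(K_C)\sqrt z\le16$. By homogeneity, with probability at least $1-N^{-16}$,
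\[
\norm{\PO\PC\HH}_1\le\Big(\rho+\frac\gamma9\Big)\norm{\PC\HH}_1+48\sqrt{\frac b\gamma}\,\phi_C(\HH)\qquad\text{for all }\HH .
\]
This includes the case $\phi_C(\HH)=0$, in which $\PC\HH=0$ because $K_C$ is bounded.

There are $pq\le N^2$ cells. So with probability at least $1-N^{-14}$ the inequality holds for all of them, whatever their joint law. We work on this event, which does not involve $\E_0$. Sum over the cells and apply Lemma \ref{lem:sum}. By (\ref{rank}) and (\ref{lambda}),
\[
144\sqrt{\frac{b\mu_0r\ell}{\gamma\nt}}\le144\sqrt{c_0}\,\gamma\le\frac\gamma9,\qquad
144\sqrt{\frac{bd}{\gamma\nt}}=\frac{0.48}\lambda .
\]
Hence
\begin{equation}\label{key}
\norm{\PO\HH}_1\le\Big(\rho+\frac{2\gamma}9\Big)\norm{\HH}_1+\frac{0.48}{\lambda}\norm{\PTo\HH}_*\qquad\text{for all }\HH .
\end{equation}

Let $\E_0$ vanish outside $\Omega$. Every feasible pair has the form $(\LL_0+\HH,\E_0-\HH)$. By the triangle inequality and (\ref{key}),
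\[
\lambda\norm{\E_0-\HH}_1-\lambda\norm{\E_0}_1\ge\lambda\big(\norm{\HH}_1-2\norm{\PO\HH}_1\big)\ge\frac{5\gamma\lambda}9\norm{\HH}_1-0.96\norm{\PTo\HH}_* .
\]
By (\ref{inc}) and (\ref{rank}), $\norm{\U*\V^*}_\infty\le\sqrt{\mu_1r/d}\le300\sqrt{c_0}\,\gamma\lambda\le2\gamma\lambda/9$. Adding the inequality of Lemma \ref{lem:sub}, we conclude that
\[
\norm{\LL_0+\HH}_*+\lambda\norm{\E_0-\HH}_1\ge\norm{\LL_0}_*+\lambda\norm{\E_0}_1+\frac{\gamma\lambda}3\norm{\HH}_1 .
\]
So every $\HH\ne0$ strictly increases the objective.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lu}}

\begin{proof}
Put $b=1/180000$, $\rho_s=e^{-8/b}/4$ and $\rho_r=c_0/24$. By Theorem \ref{thm:ex}(a), $\Omega$ is $(1/4,b;1,1)$-diffuse. Then $\gamma=1/2$ and $\nt=n_{(2)}$, and (\ref{lambda}) gives $\lambda=1/\sqrt N$. Use the skinny t-SVD, with $\mu_0=\mu_1=\mu/n_3$. Since $\log N+1\le3\log N$, the assumed rank bound implies (\ref{rank}). Since $r\ge1$ and $\mu_0\ge1$, it also implies $n_{(2)}\ge\log N$. Theorem \ref{thm:main} now applies.
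\end{proof}

\section{Proofs of Theorem \ref{thm:lambda} and Theorem \ref{thm:lower}}\label{app:lower}

Transposing every frontal slice exchanges the first two modes and preserves all the norms and ranks involved. So in both proofs we may assume $\nt=n_1/p$.

\subsection{Proof of Theorem \ref{thm:lambda}}

\begin{proof}
One of the $\nt$ row blocks contains $k\ge|\Omega|/\nt$ positions of $\Omega$. Let $\E_0$ be the indicator of these positions. Its tubes have period $n_3/b$, so at most $n_3/b$ of its Fourier slices are nonzero. The nonzero rows of each Fourier slice coincide, so each slice has rank at most one. Hence
\[
\norm{\E_0}_*=\frac1{n_3}\sum_l\norm{\bar E_0^{(l)}}_F\le\frac1{n_3}\sqrt{\frac{n_3}b}\,\sqrt{n_3k}=\sqrt{\frac kb}.
\]
Comparing $(\LL_0,\E_0)$ with the feasible pair $(\LL_0+\E_0,0)$ gives $\lambda k\le\sqrt{k/b}$. This proves the upper bound.

For the lower bound, we may assume $r=\ranka(\LL_0)>0$. Take $\E_0=0$, and let $\Z=\U*\V^*$ for the minimal t-SVD. For small $\eta>0$ we have $\norm{\LL_0-\eta\Z}_*=\norm{\LL_0}_*-\eta r$. Also $\norm{\Z}_1\le\sqrt d\,\norm{\Z}_F=\sqrt{dr}$. Comparing $(\LL_0,0)$ with $(\LL_0-\eta\Z,\eta\Z)$ gives $r\le\lambda\sqrt{dr}$.
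\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We hide many bits, each in only $t$ boxes, adapting the missed-row argument of Cand\`es and Tao \cite{ct}. In this proof frequencies are numbered from $0$, and the constants in $O(\cdot)$ are universal.

\textbf{Step 1.} \emph{Flat tubes.} For $n\ge1$, define $y_n\in\R^n$ through its DFT. Set $\bar y_n(l)=e^{2\pi\mathrm{i}l^2/n}$ for $0\le l<n/2$, set $\bar y_n(n/2)=1$ if $n$ is even, and extend by conjugate symmetry. All DFT entries have modulus one. Fourier inversion and (F5) with $\Lambda=2/n$ give $\norm{y_n}_\infty=O(n^{-1/2})$.

Let $y=y_{n_3}$, and let $y'\in\R^{n_3}$ consist of $b$ consecutive copies of $y_{n_3/b}/b$. The DFT of $y'$ has modulus one at the frequencies divisible by $b$ and vanishes at the others. Also $\norm{y'}_\infty=O((bn_3)^{-1/2})$.

\textbf{Step 2.} \emph{An incoherent tensor.} Let the columns of $U_0\in\R^{n_1\times r_0}$ be the normalized indicators of the first $r_0$ consecutive intervals of the even length $2\lfloor n_1/(2r_0)\rfloor\ge n_1/(2r_0)$. Define $V_0\in\R^{n_2\times r_0}$ in the same way. Let $O_0$ be the $r_0\times r_0$ orthogonal discrete cosine matrix, whose squared entries are at most $2/r_0$. Then $A_0=U_0O_0V_0^\top$ satisfies $\norm{A_0}_\infty^2\le8r_0/(n_1n_2)$.

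Let $u\in\R^{n_1}$ be the unit vector with alternating signs and equal magnitudes on the first $tp$ coordinates, and zeros elsewhere. Define $v\in\R^{n_2}$ likewise on the first $2\lfloor n_2/2\rfloor$ coordinates. All these lengths are even, so $U_0^\top u=0$ and $V_0^\top v=0$. Put
\[
\Z=A_0\circ y+u\circ v\circ y' .
\]
Each Fourier slice of $\Z$ is a partial isometry. Its rank is $r_0+1$ at the frequencies divisible by $b$, and $r_0$ at the others. So $\ranka(\Z)=r$, and the minimal t-SVD of $\Z$ has $\U*\V^*=\Z$. With $\psi=\nt/(bt)$, this t-SVD satisfies
\[
\frac1{n_3}\sum_lu_{il}\le\frac{2r_0}{n_1}+\frac1{btp}=\frac{2r_0+\psi}{n_1},\qquad
v_{jl}\le\frac{2r_0+2}{n_2},\qquad
\norm{\Z}_\infty^2=O\Big(\frac{r_0+\psi}{d}\Big).
\]
Thus (\ref{inc}) and (\ref{inc2}) hold with $\mu_0=\mu_1=\frac{c_1}2(1+\psi/r)$ for a universal constant $c_1$.

\textbf{Step 3.} \emph{The family.} There are $M$ pairs consisting of a column block $J$ and a residue class $\Gamma\subseteq[n_3]$. For the $m$-th pair, let $\HH_m=u\circ1_J\circ1_\Gamma$. The supports of these tensors are disjoint, and each consists of $t$ boxes. For $s\in\{0,1\}^M$, let
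\[
\LL_s=\Z+\eta\sum_ms_m\HH_m .
\]
The perturbation affects only the frequencies divisible by $b$. There its columns are multiples of $u$, which already lies in the column space. So for small $\eta>0$, every Fourier slice keeps its rank. On matrices of a fixed rank, the polar factor and the projections onto the row and column spaces are continuous. Hence, for small $\eta$, every $\LL_s$ obeys (\ref{inc}) and (\ref{inc2}) with $\mu_0=\mu_1=c_1(1+\psi/r)$.

\textbf{Step 4.} \emph{Hidden bits.} Draw $s$ uniformly and independently of $\Omega$. Let $W$ be the number of indices $m$ for which $\Omega$ contains the support of $\HH_m$. Then $W$ is binomial with parameters $M$ and $\rho^t\ge M^{-1/2}$. The observation $\LL_s-\PO\LL_s$ does not depend on these $W$ bits. So even an estimator that knows $\Omega$ succeeds with probability at most
\[
\Ex\,2^{-W}=(1-\rho^t/2)^M\le e^{-\sqrt M/2}.
\]
This bound is an average over $s$, so it holds for some fixed $s$.
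\end{proof}

\section{Proofs of Some Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:sub}}

\begin{proof}
Fix a frequency, and write $L,H,U,V$ for the Fourier slices of $\LL_0,\HH,\U,\V$. The corresponding slice of $\PTo\HH$ is $H'=(I-UU^*)H(I-VV^*)$. Let $W$ be the polar factor of $H'$ obtained from its compact SVD. Then $U^*W=0$ and $WV=0$, so $\norm{UV^*+W}\le1$. Therefore
\[
\norm{L+H}_*\ge\operatorname{Re}\ip{UV^*+W}{L+H}=\norm L_*+\operatorname{Re}\ip{UV^*}{H}+\norm{H'}_* .
\]
Averaging over the frequencies proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}

\begin{proof}
Let $\G$ vanish outside $C$. Then $(\PT\G)_\omega=\ip{\G}{\PC\PT\ew}$, which is zero when $\nu_{C,\omega}=0$. We have
\[
\ip{\G}{\PC\HH}=\ip{\G}{\HH}=\ip{\PT\G}{\HH}+\ip{\G}{\PC\PTo\HH} .
\]
By the duality of the tensor spectral and nuclear norms, it follows that
\begin{equation}\label{support}
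\sup_{\W\in K_C}\ip{\G}{\W}\le\max\Big(\max_{\omega:\,\nu_{C,\omega}>0}\frac{|\ip{\G}{\PC\PT\ew}|}{\sqrt\ell\,\nu_{C,\omega}},\ \frac{\norm{\G}}{\zeta_C}\Big),
\end{equation}
where an empty maximum is zero. Both terms are at most $\norm{\G}_F/\sqrt\ell$. Hence $R(K_C)\le1/\sqrt\ell$.

Now let $\G$ have independent standard Gaussian entries on $C$. Each variable $\ip{\G}{\PC\PT\ew}/\nu_{C,\omega}$ is a standard Gaussian linear form. By (F2) and $2d\le N^3$, the first term in (\ref{support}) has mean at most $\sqrt{2\log(2d)/\ell}\le\sqrt6$.

For the second term, fix $l$. On $I\times J$, the real part of $\bar G^{(l)}$ has i.i.d.\ centered Gaussian entries, and so does the imaginary part. The two variances add up to $n_3$. By (F2) and the triangle inequality, $\Ex\norm{\bar G^{(l)}}\le\sqrt{2n_3}(\sqrt{|I|}+\sqrt{|J|})$. Each $\norm{\bar G^{(l)}}$ is a $\sqrt{n_3}$-Lipschitz function of $\G$. Since $\log n_3\le\ell$, (F2) gives $\Ex\norm{\G}\le\sqrt2\,\zeta_C$. Altogether, $w(K_C)\le\sqrt6+\sqrt2<4$.
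\end{proof}

\subsection{Proof of Lemma \ref{lem:sum}}

\begin{proof}
\textbf{Step 1.} \emph{The $\ell_1$ term.} Fix $\omega=(i,j,k)$, and put $\vartheta=\mu_0r/\nt$. By (\ref{rank}), $\vartheta\le1$. Write $\PT\ew=\A_1+\A_2-\A_3$, where
\[
\A_1=\U*\U^**\ew,\qquad \A_2=\ew*\V*\V^*,\qquad \A_3=\U*\U^**\ew*\V*\V^* .
\]
Each Fourier slice of $\ew$ has a single nonzero entry, which is at $(i,j)$ and has modulus one. So
\[
\norm{\A_1}_F^2=\frac1{n_3}\sum_lu_{il},\qquad
\norm{\A_2}_F^2=\frac1{n_3}\sum_lv_{jl},\qquad
\norm{\A_3}_F^2=\frac1{n_3}\sum_lu_{il}v_{jl}.
\]
The tensor $\A_1$ is supported on the $j$-th lateral slice, which meets only $p$ cells. By Cauchy--Schwarz and (\ref{inc}), $\sum_C\norm{\PC\A_1}_F\le\sqrt{p\mu_0r/n_1}\le\sqrt\vartheta$. In the same way, $\sum_C\norm{\PC\A_2}_F\le\sqrt\vartheta$.

For the third tensor, $\sum_C\norm{\PC\A_3}_F\le\sqrt{pq}\,\norm{\A_3}_F$. If $p=1$ or $q=1$, this is at most $\sqrt\vartheta$, by (\ref{inc}) and $u_{il},v_{jl}\le1$. Otherwise it is at most $\vartheta\le\sqrt\vartheta$, by (\ref{inc2}). Therefore $\sum_C\nu_{C,\omega}\le3\sqrt\vartheta$ for every $\omega$, which gives the first term of the lemma.

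\textbf{Step 2.} \emph{The nuclear norm term.} Let $W$ be a complex $n_1\times n_2$ matrix with blocks $W_{\alpha\beta}$ indexed by $I_\alpha\times J_\beta$. For nonnegative vectors $x\in\R^p$ and $y\in\R^q$, we claim that
\begin{equation}\label{blocks}
\sum_{\alpha,\beta}x_\alpha y_\beta\norm{W_{\alpha\beta}}_*\le\norm x_2\norm y_2\norm W_* .
\end{equation}
Choose $Z_{\alpha\beta}$ with $\norm{Z_{\alpha\beta}}\le1$ and $\ip{Z_{\alpha\beta}}{W_{\alpha\beta}}=\norm{W_{\alpha\beta}}_*$. Let $Z$ have the blocks $x_\alpha y_\beta Z_{\alpha\beta}$. For unit vectors $f$ and $g$,
\[
|f^*Zg|\le\sum_{\alpha,\beta}x_\alpha y_\beta\norm{f_{I_\alpha}}_2\norm{g_{J_\beta}}_2\le\norm x_2\norm y_2 .
\]
The left side of (\ref{blocks}) equals $\ip ZW\le\norm Z\norm W_*$, so the claim follows.

Cells consist of whole tubes, so $\PC$ selects the same block in every Fourier slice. Apply (\ref{blocks}) to each Fourier slice of $\W=\PTo\HH$, once for each of the three summands of $\zeta_C$. This gives
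\[
\sum_C\zeta_C\norm{\PC\W}_*\le\sqrt{n_3}\,\big(\sqrt{n_1q}+\sqrt{n_2p}+\sqrt{pq\ell}\big)\norm{\W}_* .
\]
The assumption $\ell\le\max(n_1/p,n_2/q)$ means that $pq\ell\le\max(n_1q,n_2p)$. Since $n_3\max(n_1q,n_2p)=d/\nt$, the right side is at most $3\sqrt{d/\nt}\,\norm{\W}_*$.
\end{proof}

\end{document}
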